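# Safe Navigation of a Noisy Speed-Limited Integrator: Shortest Paths Give the Optimal Risk up to a Constant Factor

Claude

*Autonomous unpublished manuscript*

**Abstract.** This paper determines the least collision probability of a noisy single integrator, up to a factor that depends only on the dimension. The robot has a Euclidean speed limit $u_{\max}$ and is subject to isotropic white noise of intensity $\sigma$. The safe set is bounded, and the unsafe set may have any shape that is a union of balls of radius $\ell=\sigma^2/u_{\max}$. The target is a ball of radius $\ell$, separated from the obstacles and the initial state. We construct a risk density by convolving the indicator of the unsafe set with an explicit kernel and squaring the result. The optimal collision probability is comparable to the least integral of this density along a path to the target, truncated at one. The estimate is not asymptotic, its lower bound covers all nonanticipating controllers, and it extends to the tradeoff between risk and mean travel time. In dimensions two and three, a static feedback that follows weighted shortest paths at full speed attains the optimal collision probability within an absolute constant factor.

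## I. INTRODUCTION

A robot with bounded inputs and Gaussian disturbances cannot be perfectly safe. Its designer needs to know how small the collision probability can be made, and which controller achieves it. The probabilities of interest are tiny, so a useful answer must be accurate in relative terms.

Without noise, safety and convergence can be encoded in a navigation function [2] or in a density function [3]. Zheng, Narayanan and Vaidya [1] propose an analytic density for obstacles of general shape and use its gradient as feedback. They also saturate this feedback and simulate it with input noise. It performs well for moderate noise, but they give no guarantee in that setting. Their experiment motivates this paper. We do not use their theorems.

Planners often account for risk by weighting path length with a function of the clearance [4], [5]. These weights are design choices. Chance-constrained planning [6] and stochastic barrier certificates [7] give rigorous upper bounds on the collision probability, but do not show how far those bounds are from the optimum. Noise has also been studied as an aid to navigation [8].

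The optimum is characterized by a second-order Hamilton–Jacobi–Bellman equation [9]. A logarithmic transformation makes this equation linear for unbounded inputs with a suitable quadratic cost [10], but not under a hard input bound. The closest earlier results are the small-noise theorems of Fleming and Tsai [11] and Dupuis and Kushner [12], which relate optimal escape probabilities over a finite horizon to differential games. They identify a logarithmic rate in a fixed environment. We know of no earlier two-sided estimate of the optimal probability itself that is uniform over environments and noise levels.

The main contribution of this paper is such an estimate, for the single integrator with a Euclidean speed limit and isotropic noise. The obstacles must be at least as thick as the length scale of the noise (Assumption 1). We show that the stochastic control problem then has the same value as a deterministic shortest path problem with an explicit weight, truncated at one, up to a constant factor. The factor is independent of the number, shape and topology of the obstacles, the size of the workspace and the noise level. In dimensions two and three, we also give a static feedback of the normalized gradient type considered in [1] that is optimal up to such a factor.

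Section II states the problem, and Section III constructs the risk density. Section IV gives the main results, and Section V applies them to travel time and to the small-noise limit. Section VI concludes. The proofs are in the Appendix.

## II. NOTATIONS AND PROBLEM STATEMENT

**Notations:** We work in $\mathbb R^n$, $n\ge2$, with Euclidean norm $|\cdot|$ and open balls $B(x,r)$. The unsafe set $X_u$ is closed and includes the exterior of the workspace. The safe set is $X_s=\mathbb R^n\setminus X_u$, and $d(x)=\operatorname{dist}(x,X_u)$ is the clearance. A path $\gamma$ is a rectifiable curve in $\mathbb R^n$, and $|\gamma|$ is its length. The letters $c,C$ denote positive constants that depend only on $n$ and may change from line to line. We write $A\asymp B$ if $cB\le A\le CB$.

Consider the system

$$dx_t=u_t\,dt+\sigma\,dw_t,\qquad |u_t|\le u_{\max},\tag{1}$$

where $w_t$ is a standard Brownian motion in $\mathbb R^n$. We call $\ell=\sigma^2/u_{\max}$ the *noise length*. The target is $X_T=\{|x|\le\ell\}$.

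A *strategy* consists of a progressively measurable control and a stopping time $\tau$, which is no later than the first visit to $X_u\cup X_T$. Its failure probability is

$$P=\mathbb P(x_\tau\notin X_T).$$

Thus a mission may be called off, but this counts as a failure.

**Problem 1** (Least-risk navigation). Given $\theta\in[0,1]$ and an initial state $x$, find the infimum $J^*_\theta(x)$ over all strategies of

$$J_\theta=P+\theta^2\,\frac{u_{\max}}{\ell}\,\mathbb E\tau ,$$

and find a strategy that comes close to it.

**Assumption 1.**

1. The safe set $X_s$ is bounded.
2. The unsafe set $X_u$ is a union of closed balls of radius $\ell$.
3. The ball $B(0,3\ell)$ is contained in $X_s$.

The second condition allows obstacles to overlap, be nonconvex and have any topology. It holds for the configuration obstacles of a spherical robot of radius at least $\ell$, whatever the physical obstacles are.

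The first condition gives $\mathbb E\tau<\infty$ for every strategy. When $\theta=0$, calling off a mission never helps, so $J_0^*$ is the least probability of hitting $X_u$ before $X_T$.

From now on we measure length in units of $\ell$ and time in units of $\ell/u_{\max}$. Then $\sigma=u_{\max}=\ell=1$.

## III. CONSTRUCTION OF RISK DENSITY

Let $K$ be the decaying fundamental solution of $1-\Delta$, also called the Yukawa kernel:

$$K(x)=(2\pi)^{-n/2}|x|^{1-n/2}\,\mathsf K_{n/2-1}(|x|).$$

Here $\mathsf K_\nu$ is the modified Bessel function. For $n=3$, $K(x)=e^{-|x|}/(4\pi|x|)$. Define

$$H(x)=\int_{X_u}K(x-y)\,dy.\tag{2}$$

Then $0<H\le1$ and $\Delta H=H-\mathbf 1_{X_u}$. We call $H^2$ the *risk density*. The risk of a path and the associated distance to the origin are

$$\mathcal R(\gamma)=\int_\gamma H^2\,ds,\qquad D_\theta(x)=\inf_{\gamma:\,x\to0}\big(\mathcal R(\gamma)+\theta^2|\gamma|\big).\tag{3}$$

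The infimum runs over all paths, including those that cross $X_u$.

The static feedback uses a weight that is modified near the target. Fix a smooth function $\chi$ with $\mathbf 1_{X_T}\le\chi\le\mathbf 1_{B(0,2)}$. Let $M=8\max_{X_T}(H+\theta)$, and set

$$h=H+\theta+M\,(K*\chi),\qquad V(x)=\inf_{\gamma:\,x\to0}\int_\gamma h^2\,ds.\tag{4}$$

**Remark 1.**

- Computing $H$ takes one convolution of the obstacle map. For example, a ball of radius $r_0$ in $\mathbb R^3$ contributes $(r_0\cosh r_0-\sinh r_0)e^{-s}/s$ at distance $s\ge r_0$ from its center.
- There is no sensing region to tune. The range of the kernel is the noise length.
- Some thickness condition is necessary. A wall of zero volume can block every route without contributing to $H$.

## IV. NEAR-OPTIMAL NAVIGATION USING THE RISK DENSITY

The first main result holds in every dimension.

**Theorem 1.** Let $n\ge2$ and let Assumption 1 hold. There are constants $c,C>0$, depending only on $n$, such that

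$$c\,\min\{1,D_\theta(x)\}\ \le\ J_\theta^*(x)\ \le\ C\,\min\{1,D_\theta(x)\}\tag{5}$$

for all $\theta\in[0,1]$ and all $x\in X_s$ with $|x|\ge2$.

The upper bound is attained by switching between explicit normalized gradient laws along a chain of waypoints. In dimensions two and three, no switching is needed. Define

$$u(x)=-\frac{\nabla V(x)}{|\nabla V(x)|},\tag{6}$$

with $u=0$ where this expression is undefined. This is the normalized gradient of the density $\rho=V^{-\alpha}$, for any $\alpha>0$. It corresponds to the form $\Psi/V^\alpha$ of [1], with the obstacles moved from the factor $\Psi$ into the distance $V$. For a bounded Borel feedback, (1) has a unique strong solution [13].

**Theorem 2.** Let $n\in\{2,3\}$ and $\theta\in[0,1]$, and let Assumption 1 hold. Put $v_*=\inf_{X_u}V$. Apply the feedback (6), and stop when $x_t\in X_T$ or $V(x_t)\ge v_*$. Then, for every $x\in X_s\setminus X_T$,

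$$v_*P+c\,\theta^2\,\mathbb E\tau\le V(x).\tag{7}$$

Moreover, $v_*\ge c$ and $V\le CD_\theta$. Consequently $J_\theta\le CJ_\theta^*(x)$ whenever $|x|\ge2$ and $D_\theta(x)\le1$. For $\theta=0$, the condition $D_\theta(x)\le1$ is not needed.

In particular, the collision probability under (6) is at most $V(x)/v_*$. This certificate contains no unspecified constant.

> **Algorithm 1** Risk-density navigation, $n\in\{2,3\}$
>
> **Input:** $X_u$, $\sigma$, $u_{\max}$, $\theta$
> 1. Rescale lengths by $\ell=\sigma^2/u_{\max}$.
> 2. Compute $H$ from (2) and $h$ from (4).
> 3. Compute the distance $V$ to the origin with weight $h^2$.
> 4. Apply $u=-u_{\max}\nabla V/|\nabla V|$.

### A. Characteristics of the Risk Density

The square in (3) comes from the following computation. Let $\mathcal L_u=\frac12\Delta+u\cdot\nabla$. For a function $g\ge0$ and $|u|\le1$,

$$\mathcal L_u(g^2)=g\Delta g+|\nabla g|^2+2g\,u\cdot\nabla g\ \ge\ g(\Delta g-g)+(g-|\nabla g|)^2.\tag{8}$$

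Equality holds for $u=-\nabla g/|\nabla g|$, and also where $\nabla g=0$. Hence $H^2$ is a submartingale in $X_s$ under every control. It is almost a martingale when the robot moves away from the obstacles at full speed and $|\nabla H|\approx H$.

Three further steps lead to the theorems.

- **Lower bound.** Every controller pays for the time it spends near places where the obstacles are not seen in one dominant direction (Lemma 2). Elsewhere, a path can be displaced so that it carries little risk (Lemma 3).
- **Upper bound.** We replace the last term of (8) by a convex majorant. Certificates for single obstacle points can then be added (Lemma 4).
- **Static feedback.** A Riccati inequality along shortest paths shows that $V$ itself is a supermartingale. Its error term contains the factor $n-3$ (Lemma 5).

Some of these tools have classical origins. The relation between solutions of $\Delta H=H$ and distance goes back to Varadhan [14]. Lemma 2 uses an estimate of the "3G" type from potential theory [15]. Changing a metric conformally by a positive solution of a Schrödinger inequality is a device from minimal surface theory [16], [17], and Lemma 5 is a computation of that kind.

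### B. Comparison to Clearance-Based Costs

Let $n=3$, $b\ge3$ and $x=(L,0,0)$ with $L\ge2$. Take $X_s$ to be the slab $\{|x_3|<b\}$ or the pipe $\{x_2^2+x_3^2<b^2\}$, intersected with a large ball. As the ball grows, $H$ decreases locally uniformly to a limit whose minimum is attained on the first coordinate axis.

The minimum is $e^{-b}$ for the slab and $b\,\mathsf K_1(b)\asymp\sqrt b\,e^{-b}$ for the pipe. For a sufficiently large ball, Theorem 1 therefore gives

$$J_0^*\asymp\min\{1,Le^{-2b}\}\ \text{ in the slab},\qquad J_0^*\asymp\min\{1,Lb\,e^{-2b}\}\ \text{ in the pipe}.$$

A path weight that is a nonincreasing function of the clearance gives the same value in both environments. The optimal risks can differ by a factor of order $b$, which is unbounded. No such weight can replace $H^2$ in Theorem 1.

## V. APPLICATION TO ROBOTIC SYSTEMS

We give two consequences for velocity-controlled robots modeled by (1).

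### A. Risk Budgets and Travel Time

Paths and controllers achieve the same combinations of small risk and duration, up to constants.

**Corollary 1.** Let Assumption 1 hold, and let $x\in X_s$ with $|x|\ge2$.

1. For every path $\gamma$ from $x$ to $0$, some strategy has $P\le C\mathcal R(\gamma)$ and $\mathbb E\tau\le C|\gamma|$.
2. For every strategy with $P\le c$, some path $\gamma$ from $x$ to $0$ has $\mathcal R(\gamma)\le CP$ and $|\gamma|\le C\,\mathbb E\tau$.

Thus a planner that searches only over paths loses at most a constant factor in each objective.

### B. Performance with Small Noise

In this subsection we return to physical units. The *bottleneck clearance* of $x$ is

$$b(x)=\sup_{\gamma:\,x\to0}\ \min_{z\in\gamma}d(z).$$

**Corollary 2.** Fix a closed unsafe set that is a union of closed balls of a common positive radius. Suppose that $X_s$ is bounded and contains $0$ and $x\ne0$. Let the target be $\{|z|\le\ell\}$. Then

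$$\lim_{\ell\to0}\ \ell\log J_0^*(x)=-2b(x).$$

To leading exponential order, the least collision probability is therefore $\exp(-2u_{\max}b(x)/\sigma^2)$. Theorem 1 also gives the order of the prefactor, as the slab and the pipe illustrate.

## VI. CONCLUSIONS

Under Assumption 1, least-risk navigation for (1) reduces to one convolution and one shortest path problem, at the price of a factor that depends only on the dimension. In the plane and in space, following weighted shortest paths at full speed is a near-optimal feedback with a computable safety certificate.

The constants have not been optimized, and the feedback (6) is in general discontinuous. The results do not cover inertia, drift, or the componentwise input bound used in [1]. We do not know whether (6) remains near-optimal for $n\ge4$.

## VII. APPENDIX

### A. Preliminaries

Put $k(r)=(1+r)^{-(n-1)/2}e^{-r}$. We use the following standard properties of the kernel. It is positive and radially decreasing, $\int K=1$, $\nabla K\in L^1$, and $K(x)\ge c\,k(|x|)$. For $|x|\ge1$,

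$$K(x)\le Ck(|x|),\qquad \nabla K(x)=-\big(1+O(|x|^{-1})\big)K(x)\frac{x}{|x|}.\tag{9}$$

For points $x\ne0$ and $y\ne x$, write

$$r=|x|,\quad s=|x-y|,\quad R=|y|,\quad e=\frac xr,\quad e'=\frac{x-y}{s},$$

$$E=r+s-R,\qquad \mu=1+e\cdot e',\qquad \frac1T=\frac1r+\frac1s.$$

The law of cosines gives $2rs\mu=E(r+s+R)$. Since $0\le R\le r+s$ and $\mu\le2$,

$$\frac{E}{2T}\le\mu\le\frac ET,\qquad E\le4T,\qquad T\le\min\{r,s\}\le2T.\tag{10}$$

Since $(1+r)(1+s)\ge1+R$, we also have

$$k(r)k(s)\le e^{-E}k(R).\tag{11}$$

**Lemma 1.** Under Assumption 1, $H$ is of class $C^1$ and the following hold.

- (a) $H(x)\asymp\int_{X_u}k(|x-y|)\,dy$.
- (b) $|\nabla H|\le\Lambda H$, for a constant $\Lambda\ge n+1$ depending only on $n$.
- (c) $c\,k(d(x)+2)\le H(x)\le C(1+d(x))^{(n-1)/2}e^{-d(x)}$.
- (d) $k(|x-x'|)H(x')\le CH(x)$ for all $x,x'$.

**Proof:** The regularity follows from $\nabla K\in L^1$. The set $X_u$ contains a unit ball all of whose points are within $d(x)+2$ of $x$. Hence $H(x)$ and the integral in (a) are both at least $c\,k(d(x)+2)$. Integrating $K$ over $\{|z|\ge d(x)\}$ gives the upper bound in (c).

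For (a) and (b), split the integrals defining $H$ and $\nabla H$ at $|x-y|=1$. The far parts are controlled by (9). The near parts are at most $C$, and they vanish unless $d(x)\le1$. In that case both quantities in (a) are at least $c$.

Part (d) follows from (a) and a translate of (11). ∎

The constant $\Lambda$ is also a Lipschitz constant for $\log k$.

We use one sampling estimate repeatedly. Suppose that $\log W$ is $C$-Lipschitz and $|\gamma|\ge1$. If the points $x_i\in\gamma$ are at least one apart in arclength, then

$$\sum_iW(x_i)\le C\int_\gamma W\,ds.\tag{12}$$

Some test functions below are $C^2$ in $X_s\setminus X_T$ and only continuous on its closure. For these, Itô's formula is applied on an exhaustion by compact sets, followed by a passage to the limit.

### B. Lower Bound in Theorem 1

Let $p=\nabla\log H$. Let $a(x)$ be the supremum of the radii $r\ge0$ for which some unit vector $e$ satisfies

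$$|p-e|\le\tfrac14\quad\text{on }B(x,r).$$

The supremum is finite because $H\le1$. It is attained by compactness of the unit sphere. The function $a$ is 1-Lipschitz by its definition. Put

$$f=e^{-a/5}.$$

**Lemma 2.** $K*(fH)\le CH$ on $\mathbb R^n$.

**Proof:** The target plays no role here, so by translation it suffices to prove the inequality at the origin. For $x\ne0$, define

$$Y_x=\{y\in X_u:\ |e+e'|>\tfrac1{32}\},\qquad F(x)=\int_{Y_x}k(s)\,dy,\qquad \eta(x)=\frac{F(x)}{\int_{X_u}k(s)\,dy}.$$

Thus $Y_x$ consists of the obstacle points whose direction $-e'$, seen from $x$, is not close to $e$.

Suppose that $d(x)$ exceeds a large constant and that $|x'-x|\le\delta\le d(x)/64$. By (9), $p(x')$ is a weighted average, over $y\in X_u$, of vectors within $1/16$ of $(y-x')/|y-x'|$. This direction differs from $-e'$ by at most $2\delta/s\le1/32$. The weight of $Y_x$ in the average is at most $Ce^{2\Lambda\delta}\eta(x)$. Therefore

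$$|p(x')-e|\le\tfrac18+Ce^{2\Lambda\delta}\eta(x).$$

It follows that $a(x)\ge\min\{d(x)/64,\ (2\Lambda)^{-1}\log(c/\eta(x))\}$. Hence

$$f\le C\big(e^{-cd}+\eta^c\big).$$

This bound also holds when $d(x)$ is below the large constant, since $f\le1$.

Let $\epsilon=2^{-13}$ and $m(x)=\min\{|x|,d(x)\}$. Considering separately the cases $\eta\le e^{-\epsilon m}$ and $\eta>e^{-\epsilon m}$ gives $\eta^c\le e^{-c\epsilon m}+\eta e^{\epsilon m}$. By Lemma 1(a),

$$fH\le C\big(e^{-c|x|}H+e^{-cd}H+e^{\epsilon m}F\big).\tag{13}$$

We integrate each term against $K$. The ratio $K(x)/k(|x|)$ is integrable on the unit ball and bounded outside it.

*First term.* Lemma 1(d) gives $H(x)\le CH(0)/k(|x|)$. The integral is therefore at most $CH(0)$.

*Second term.* By Lemma 1(c), $e^{-cd}\le CH^\kappa$ for some $\kappa=\kappa(n)>0$. Since $H\in W^{2,q}_{\rm loc}$ for every finite $q$, the chain rule gives

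$$(1-\Delta)H^{1+\kappa}\le-\kappa H^{1+\kappa}+(1+\kappa)\mathbf 1_{X_u}.$$

Both sides are bounded, by Lemma 1(b). Convolving with $K$ yields

$$0\le H^{1+\kappa}\le-\kappa\,K*H^{1+\kappa}+(1+\kappa)H.$$

So this integral is also at most $CH(0)$.

*Third term.* If $y\in Y_x$, then $\mu=\frac12|e+e'|^2\ge2^{-11}$. By (10), $E\ge2\epsilon\min\{r,s\}$. Also $m(x)\le\min\{r,s\}$. By (11) and Fubini's theorem,

$$\int Ke^{\epsilon m}F\,dx\le\int_{X_u}k(|y|)\int\frac{K(x)}{k(|x|)}e^{-\epsilon\min\{r,s\}}\,dx\,dy\le CH(0).\qquad∎$$

**Lemma 3.** Let $\gamma$ be a path from $x$ to $0$, where $|x|\ge2$. There is a path $\gamma'$ with the same endpoints such that

$$|\gamma'|\le C|\gamma|,\qquad \mathcal R(\gamma')\le C\Big(H(x)^2+H(0)^2+\int_\gamma fH^2\,ds\Big).$$

**Proof:** Parametrize $\gamma$ by arclength on $[0,L]$. Starting from $s_0=0$, define

$$x_i=\gamma(s_i),\qquad a_i=\min\{a(x_i),10\Lambda L\},\qquad s_{i+1}=\min\{L,\ s_i+1+a_i/16\},$$

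until $s_N=L$. Choose a unit vector $e_i$ with $|p-e_i|\le1/4$ on $B(x_i,a_i)$, and put $z_i=x_i-a_ie_i/2$. Let $\gamma'$ be the polygon with vertices $x_0,z_0,z_1,\dots,z_N,x_N$.

We have $|a_{i+1}-a_i|\le1+a_i/16$, and therefore $|z_{i+1}-z_i|\le2(1+a_i)$. All steps except possibly the last satisfy $s_{i+1}-s_i=1+a_i/16$, and every $a_i$ is at most $10\Lambda L$. Hence $|\gamma'|\le CL$.

From $x_i$ to $z_i$, the function $\log H$ decreases at rate at least $3/4$. The first and last segments thus have total risk at most $H(x)^2+H(0)^2$.

For the other segments we claim that

$$\mathcal R([z_i,z_{i+1}])\le CH(x_i)^2e^{-a_i/5}.\tag{14}$$

If $a_i<16$, the segment lies within a bounded distance of $x_i$, and (14) follows from Lemma 1(b).

Suppose $a_i\ge16$. Then $|x_{i+1}-x_i|\le a_i/8$ and $\frac78a_i\le a_{i+1}\le\frac98a_i$, so the segment lies in $B(x_i,a_i)$. Both $e_i$ and $e_{i+1}$ are within $1/4$ of $p(x_{i+1})$, so $e_i\cdot e_{i+1}\ge7/8$. On $B(x_i,a_i)$,

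$$\log\frac{H(z)}{H(x_i)}\le e_i\cdot(z-x_i)+\tfrac14|z-x_i|.$$

The right side is convex in $z$. At $z_i$ it equals $-\frac38a_i$. At $z_{i+1}$ it is at most

$$\frac54\cdot\frac{a_i}{8}-\frac58\cdot\frac{a_{i+1}}2\le-\frac{15}{128}a_i.$$

The risk of the segment is therefore at most $2(1+a_i)H(x_i)^2e^{-15a_i/64}$, which proves (14).

If $a_i=a(x_i)$, the right side of (14) is $C(fH^2)(x_i)$. These terms are summed by (12). If $a_i=10\Lambda L$ and $i<N$, then $s_{i+1}=L$, so there is at most one such index. For it, Lemma 1(b) gives $H(x_i)^2e^{-a_i/5}\le H(0)^2$. ∎

**Proof of the lower bound in Theorem 1:** Fix a strategy starting at $x$, with $|x|\ge2$.

*Step 1: endpoint terms.* Let $\Theta$ be the bounded solution of $\Delta\Theta=\Theta$ on $\{|z|>1\}$ that equals $H$ on the unit sphere. Put $\hat H=H-\Theta$ and $m_1=\max_{|z|=1}H$. Since $\Delta H\le H$, the maximum principle gives $0\le\hat H\le1$.

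Comparison with a multiple of $K$ gives $0\le\Theta\le(1-c)m_1$ on $\{|z|=2\}$. The function $H$ is subharmonic in $B(0,3)$, so it is at least $m_1$ somewhere on $\{|z|=2\}$. At that point $\hat H\ge cm_1$.

The annulus $\{1<|z|<3\}$ is connected, and $\Delta\hat H=\hat H$ there. Harnack's inequality gives $\hat H\ge cm_1\ge c\Theta$ on all of $\{|z|=2\}$. By the maximum principle, $\hat H\ge c\Theta$ outside this sphere too. Hence

$$\hat H\ge cH\quad\text{on }\{|z|\ge2\}.$$

By (8), $\hat H(x_{t\wedge\tau})^2$ is a bounded submartingale. Its terminal value is zero on success and at most one on failure. Its mean at any stopping time is therefore at most $P$.

At time zero this gives $P\ge cH(x)^2$. Every successful trajectory meets $\{|z|=2\}$, so stopping there gives $P\ge cH(0)^2(1-P)$. Since $H\le1$,

$$H(x)^2+H(0)^2\le CP.\tag{15}$$

Itô's formula, applied to a fixed smooth function with values in $[0,1]$ that vanishes on $X_T$ and equals one outside $B(0,2)$, also gives

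$$1\le P+C\,\mathbb E\tau.\tag{16}$$

In particular, $\theta^2\le CJ_\theta$.

*Step 2: an occupation bound.* By Lemma 2, there is $\kappa=\kappa(n)>0$ such that

$$g=H-\kappa\,K*(fH)$$

satisfies $H/2\le g\le H$. Since $fH$ is Lipschitz, $g$ is $C^2$ in $X_s$, and there $\Delta g-g=\kappa fH$. By (8), $\mathcal L_u(g^2)\ge\frac\kappa2fH^2$ for every admissible $u$. Itô's formula and (15) give

$$\mathbb E\int_0^\tau(fH^2)(x_t)\,dt\le C\,\mathbb E\,g(x_\tau)^2\le C\big(P+H(0)^2\big)\le CP.\tag{17}$$

*Step 3: from trajectories to paths.* Let $W=fH^2+\theta^2$. Its logarithm is $C$-Lipschitz. Define

$$Q(z)=\min\Big\{1,\ \inf_{\gamma:\,z\to0}\int_\gamma W\,ds\Big\}.$$

Then $Q(0)=0$ and $|\nabla Q|\le W$ almost everywhere. Let $\tilde Q$ be the convolution of $Q$ with a fixed mollifier supported in the unit ball. We have

$$0\le\tilde Q\le1,\qquad |\tilde Q-Q|+|\nabla\tilde Q|+|\Delta\tilde Q|\le CW.$$

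Also $\tilde Q\le CW(0)$ on $X_T$. Itô's formula and (15)–(17) yield

$$Q(x)\le P+CW(x)+CW(0)+C\,\mathbb E\int_0^\tau W(x_t)\,dt\le CJ_\theta.$$

Finally, Lemma 3 and (15) give

$$\min\{1,D_\theta(x)\}\le C\big(Q(x)+H(x)^2+H(0)^2\big)\le CJ_\theta.\qquad∎$$

### C. Upper Bound in Theorem 1

At a point $x\ne0$, with $e=x/|x|$, define

$$\Gamma(q)=(|q|-1)_+^2+(1-q\cdot e)_+^2,\qquad \mathcal Ng=\Delta g-g+g\,\Gamma(\nabla g/g)$$

for positive functions $g$. The function $\Gamma$ is convex, and $\Gamma(q)\ge(1-|q|)^2$.

Convexity and Jensen's inequality show that $\mathcal N$ is subadditive, for sums and for integrals. The lower bound on $\Gamma$ and the equality case of (8) show that

$$\mathcal L_u(g^2)\le g\,\mathcal Ng\quad\text{for }u=-\nabla g/|\nabla g|,\tag{18}$$

where $u=0$ if $\nabla g=0$.

**Lemma 4.** There is $R_0=R_0(n)\ge2n$ with the following property. For every $y$ there is a smooth positive function $g_y$ on $\{x:\ r\ge R_0,\ s\ge R_0\}$ such that, on this set,

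- (a) $\mathcal Ng_y\le0$;
- (b) $g_y\ge c$ where $s\le R_0+2$;
- (c) $g_y\le Ck(|y|)$ where $r\le R_0+1$.

**Proof:** Put $S=T^{1/8}$ and $\Phi=2\big(\sqrt{S^2+SE}-S\big)$. Define $g_y=e^v$, where

$$v=r-R-\Phi-\frac{n-1}{2}\log s+A\big(r^{-1/8}-s^{-1/8}\big).\tag{19}$$

We choose $A\ge1$ first and $R_0$ afterwards. Since $T\ge R_0/2$, we may assume that $AT^{-1/8}\le1$. With this convention, the constants in the proof of (a) do not depend on $A$ or $R_0$.

*Derivatives of $\Phi$.* Set

$$\beta=(1+E/S)^{-1/2}\in(0,1],\qquad Z=\beta(1-\beta)\mu\le\tfrac12.$$

Direct computation gives

$$\frac ES=\frac{1-\beta^2}{\beta^2},\qquad \Phi_E=\beta,\qquad S\Phi_S=\frac{E\beta(1-\beta)}{1+\beta},$$

$$\nabla E=e+e',\quad |\nabla E|^2=2\mu,\quad \Delta E=\frac{n-1}T,\quad |\nabla S|\le\frac S{8T},\quad |\Delta S|\le\frac{CS}{T^2}.$$

The chain rule gives

$$\Delta\Phi=\beta\,\frac{n-1}{T}+\Phi_S\Delta S-\frac{\beta^3}{2S}\Big|\nabla E-\frac ES\nabla S\Big|^2.$$

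By (10), the squared norm is at most $CE/T$. Each of the last two terms is then at most $C(1-\beta)/T$ in absolute value. Since $\Delta r=(n-1)/r$, we obtain

$$\Delta v\le-\frac{n-1}{s}+\frac{C(1-\beta)}{T}+\frac C{T^2}.\tag{20}$$

Also $1/\beta\le\sqrt{1+4T}\le3\sqrt T$, so

$$\beta\mu\le\frac{\beta E}{T}=\frac ST\,\frac{1-\beta^2}{\beta}\le6(1-\beta)T^{-3/8}.\tag{21}$$

*The gradient of $v$.* Write $\nabla v=q_0+q_1+q_2$, where

$$q_0=e-\beta(e+e'),\qquad q_2=-\Phi_S\nabla S,$$

$$q_1=-\frac A8r^{-9/8}e-\Big(\frac{n-1}{2s}-\frac A8s^{-9/8}\Big)e'.$$

These vectors satisfy

$$|q_0|^2=1-2Z,\qquad q_0\cdot e=1-\beta\mu,\qquad |q_1|\le\frac CT,\qquad |q_2|\le\frac Z4.$$

For large $R_0$, (21) gives $q_0\cdot e\ge1/2$. The bracket in $q_1$ is nonnegative, and $-q_0\cdot e'\le1$. Using $\min\{r,s\}\le2T$, we get

$$2q_0\cdot q_1\le\frac{n-1}s-\frac A{32}T^{-9/8}.$$

Therefore

$$\begin{aligned}|\nabla v|^2&\le|q_0|^2+2q_0\cdot q_1+2|q_2|+2|q_2|^2+2|q_1|^2\\&\le1-Z+\frac{n-1}s-\frac A{32}T^{-9/8}+\frac C{T^2}.\end{aligned}\tag{22}$$

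Both $|\nabla v|-1$ and $1-\nabla v\cdot e$ are at most $2\beta\mu+C/T$. By (21), $(\beta\mu)^2\le6ZT^{-3/8}$. For large $R_0$, it follows that

$$\Gamma(\nabla v)\le\frac Z2+\frac C{T^2}.\tag{23}$$

*Proof of (a).* We have $\mathcal Ng_y/g_y=\Delta v+|\nabla v|^2-1+\Gamma(\nabla v)$. Add (20), (22) and (23), and use $\mu\ge E/(2T)$. For some $C_1=C_1(n)$,

$$\frac{\mathcal Ng_y}{g_y}\le\frac{1-\beta}{T}\Big(C_1-\frac{\beta E}4\Big)+\frac{C_1}{T^2}-\frac A{32}T^{-9/8}.$$

If $\beta E\ge4C_1$, the first term is nonpositive. Otherwise $E/\sqrt{1+E}\le\beta E<4C_1$, so $E\le C_2$ for some $C_2=C_2(n)$. In that case $1-\beta\le E/S\le C_2T^{-1/8}$. The choice $A=32C_1(1+C_2)$ proves (a) in both cases.

*Proof of (b) and (c).* Now $A$ and $R_0$ are fixed. We have $0\le\Phi\le E$, and the last term in (19) has absolute value at most one. Hence

$$e^{-s-1}s^{-(n-1)/2}\le g_y\le e^{r-R+1}s^{-(n-1)/2}.$$

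The left inequality gives (b). If $r\le R_0+1$, then $1+R\le Cs$, and the right inequality gives (c). ∎

**Proof of the upper bound in Theorem 1:** Calling off the mission at once costs one. We may therefore assume that $D_\theta(x)\le c_0$, for a small constant $c_0=c_0(n)$.

*One leg.* Let $z$ be a waypoint with $d(z)>2R_0+1$, and use coordinates centered at $z$. On the compact set of points $x'$ with $|x'|\ge R_0$ and $d(x')\ge R_0$, define

$$g(x')=\int_{X_u}g_y(x')\,dy+\theta e^{|x'|/2}.$$

By (19), the integrand and its derivatives decay exponentially in $|y|$, so we may differentiate under the integral. For $r\ge2n$,

$$\mathcal Ne^{r/2}=\Big(\frac{n-1}{2r}-\frac12\Big)e^{r/2}\le-\frac14.$$

Subadditivity gives $\mathcal Ng\le-\theta/4$. Since $g\ge\theta$, the feedback in (18) satisfies $\mathcal L_u(g^2)\le-\theta^2/4$.

Where $d=R_0$, the set $X_u$ contains a unit ball all of whose points are within distance $R_0+2$. Lemma 4(b) gives $g\ge c$ there. Within distance $R_0+1$ of $z$, Lemmas 4(c) and 1(a) give $g\le C(H(z)+\theta)$.

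Start within distance $R_0+1$ of $z$. Apply this feedback until the distance to $z$ is at most $R_0$, and call off the mission if $d$ reaches $R_0$ first. By Itô's formula,

$$\mathbb P(\text{the leg fails})+\theta^2\,\mathbb E(\text{duration of the leg})\le C\big(H(z)^2+\theta^2\big).\tag{24}$$

*The chain.* Choose a path from $x$ to $0$ whose cost in (3) is at most $2D_\theta(x)$. Place waypoints $z_0=x,z_1,\dots,z_N=0$ at unit steps in arclength, the last step possibly being shorter. By (12),

$$\sum_{j=0}^N\big(H(z_j)^2+\theta^2\big)\le CD_\theta(x).$$

If $c_0$ is small, Lemma 1(c) gives $d(z_j)>2R_0+1$ for all $j$. A successful leg to $z_j$ ends within $R_0+1$ of $z_{j+1}$. We can thus run the legs in order, ending the mission early if $X_T$ is hit. By (24) and the strong Markov property, the total cost of these legs is at most $CD_\theta(x)$.

*The final approach.* After the last leg, $|x_t|\le R_0$. Apply $u=0$ until the state reaches $X_T$ or the sphere of radius $R_0+1$. This trial stays in $X_s$, has mean duration at most $C$, and reaches $X_T$ with probability at least $c$.

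If the trial ends on the outer sphere, run another leg to the origin and try again. The mean number of trials is at most $C$. The final approach therefore costs at most $C(H(0)^2+\theta^2)\le CD_\theta(x)$. ∎

### D. Proof of Theorem 2

**Lemma 5.** Let $h>0$ and $V$ be smooth on an open subset of $\mathbb R^n$, with $|\nabla V|=h^2$. Put

$$\nu=\frac{\nabla V}{h^2},\qquad \xi=\frac{\Delta V}{2h^2},\qquad \nabla\log h=q_\nu\,\nu+q_\perp,\quad q_\perp\cdot\nu=0.$$

Then

$$\partial_\nu\xi\le\frac{\Delta h}{h}-\xi^2-|q_\perp|^2+\frac{n-3}{n-1}(\xi-q_\nu)^2.\tag{25}$$

**Proof:** We use Bochner's identity

$$\tfrac12\Delta|\nabla V|^2=|\nabla^2V|^2+\nabla V\cdot\nabla\Delta V.$$

The left side equals $h^4\big(2\Delta h/h+6q_\nu^2+6|q_\perp|^2\big)$. The last term equals $h^4\big(2\partial_\nu\xi+4q_\nu\xi\big)$.

Differentiating $|\nabla V|=h^2$ gives $(\nabla^2V)\nu=2h^2\nabla\log h$. The block of $\nabla^2V$ on $\nu^\perp$ therefore has trace $2h^2(\xi-q_\nu)$. By the Cauchy–Schwarz inequality,

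$$|\nabla^2V|^2\ge h^4\Big(4q_\nu^2+8|q_\perp|^2+\frac4{n-1}(\xi-q_\nu)^2\Big).$$

Substituting these expressions and dividing by $2h^4$ gives (25). ∎

**Proof of Theorem 2:**

*Properties of $h$.* Let $G=K*\chi$. It is smooth and positive, and (9) gives $G(z)\le Ck(|z|)$ and $|\nabla G|\le CG$. By Lemma 1(b) and (d),

$$h\le C(H+\theta),\qquad |\nabla h|\le\Lambda'h,$$

with $\Lambda'=\Lambda'(n)$. Hence $V\le CD_\theta$. A path from $X_u$ to the origin has $H\ge c$ along its first unit of length, so $v_*\ge c$.

The mass of $K$ outside $B(0,2)$ is $2\mathsf K_1(2)$ for $n=2$ and $3e^{-2}$ for $n=3$. Both numbers exceed $1/4$. Since $K$ is radially decreasing, $G\le3/4$ everywhere.

In $X_s$ we have $\Delta h=H+M(G-\chi)$. On $X_T$ this gives $\Delta h\le-M/8$, while $h\le M$. Therefore

$$\frac{\Delta h}h\le1-\frac\theta h\ \text{ in }X_s,\qquad \frac{\Delta h}h\le-\frac18\ \text{ in }X_T.\tag{26}$$

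*Regularity of $V$.* The function $V$ is the distance from the origin in the metric $h^4|dx|^2$. This metric is smooth on $\Omega=\{V<v_*\}\subset X_s$. For $v<v_*$, it can be changed outside the compact set $\{V\le v\}$ into a smooth complete metric. The change does not affect $V$ on that set.

We may thus use the following standard facts about Riemannian distance functions [18]:

- $V$ is locally semiconcave on $\Omega\setminus\{0\}$.
- $V$ is smooth there outside the cut locus, which is a relatively closed null set.
- A minimizing geodesic from the origin to a point outside the cut locus does not meet the cut locus.

*Laplacian bound.* Follow such a geodesic from the origin, parametrized by Euclidean arclength $s$. Its tangent is $\nu$, and $\xi=O(1/s)$ as $s\to0$. Since $n\le3$, Lemma 5 gives

$$\xi'\le\frac{\Delta h}h-\xi^2.$$

For $s\le1$ the geodesic lies in $X_T$. By (26),

$$(s^2\xi)'\le2s\xi-s^2\xi^2-\frac{s^2}8\le1-\frac{s^2}8.$$

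Thus $\xi(1)\le23/24$.

Let $\epsilon=\min\{1/24,\ 1/(2+\Lambda')\}$ and $\bar\xi=1-\epsilon\theta/h$. Since $\theta\le h$, we have $\bar\xi(1)\ge\xi(1)$. Moreover,

$$\bar\xi'\ge-\epsilon\Lambda'\frac\theta h\ge(2\epsilon-1)\frac\theta h\ge1-\frac\theta h-\bar\xi^2.$$

Together with (26), this gives $(\xi-\bar\xi)'\le-(\xi+\bar\xi)(\xi-\bar\xi)$. Hence $\xi\le\bar\xi$ for $s\ge1$. Every point outside $X_T$ is reached with $s>1$, so

$$\tfrac12\Delta V\le h^2-\epsilon\theta h\le|\nabla V|-\epsilon\theta^2\quad\text{a.e. in }\Omega\setminus X_T.\tag{27}$$

The singular part of the Hessian of a semiconcave function is nonpositive. Thus (27) also holds in the sense of distributions.

*The probability bound.* If $V(x)\ge v_*$, then $\tau=0$ and (7) is immediate. Otherwise fix $v$ with $V(x)<v<v_*$. Let $\tau_v$ be the first time at which $x_t\in X_T$ or $V(x_t)=v$.

Near the compact set $\{z:\ V(z)\le v,\ |z|\ge1\}$, the distribution $\frac12\Delta V$ is bounded above by a bounded function. By (27) and semiconcavity, we may take this function to be $h^2-\epsilon\theta^2$ outside $X_T$ and a constant inside $X_T$.

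Apply Itô's formula to mollifications of $V$, up to time $t\wedge\tau_v$. The mollified majorants and gradients converge boundedly almost everywhere. By Girsanov's theorem, the state has an absolutely continuous law at each positive time. Passing to the limit, and using $u\cdot\nabla V=-h^2$ almost everywhere, gives

$$\mathbb E\,V(x_{t\wedge\tau_v})+\epsilon\theta^2\,\mathbb E(t\wedge\tau_v)\le V(x).$$

Let $t\to\infty$ and then $v\uparrow v_*$. On failure $V(x_\tau)=v_*$, so Fatou's lemma gives (7).

It follows that $J_\theta\le CD_\theta(x)$. The comparison with $J_\theta^*$ now follows from Theorem 1. For $\theta=0$ we also use $P\le1$. ∎

### E. Proofs of the Corollaries

**Proof of Corollary 1:** For the first part, take $\theta^2=\mathcal R(\gamma)/|\gamma|\in(0,1]$. Then $D_\theta(x)\le2\mathcal R(\gamma)$. Theorem 1 provides a strategy with $P+\theta^2\mathbb E\tau\le C\mathcal R(\gamma)$, which gives both bounds.

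For the second part, (15) shows that $P>0$. If $P$ is small, (16) shows that $\mathbb E\tau\ge P$. Take $\theta^2=P/\mathbb E\tau$, so that $J_\theta=2P$. For small $P$, the lower bound in (5) forces $D_\theta(x)\le CP$. A nearly minimizing path in (3) has the required properties. ∎

**Proof of Corollary 2:** Assumption 1 holds for all small $\ell$. Every path from $x$ to $0$ contains a point of clearance at most $b(x)$. After rescaling, Lemma 1(b) and (c) give

$$D_0\ge c\,k\big(b(x)/\ell+2\big)^2.$$

Conversely, let $0<b'<b(x)$. Choose a path of clearance at least $b'$, and let $L$ be its length. By Lemma 1(c),

$$D_0\le C\,\frac L\ell\Big(1+\frac{b'}\ell\Big)^{n-1}e^{-2b'/\ell}.$$

Apply Theorem 1, let $\ell\to0$, and then let $b'\uparrow b(x)$. If $b(x)=0$, use $J_0^*\le1$ for the upper bound. ∎
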